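\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm,cite}
\usepackage[mathscr]{eucal}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ten}[1]{\boldsymbol{\mathscr{#1}}}
\newcommand{\tL}{\ten{L}}
\newcommand{\tD}{\ten{D}}
\newcommand{\tU}{\ten{U}}
\newcommand{\tV}{\ten{V}}
\newcommand{\tW}{\ten{W}}
\newcommand{\tX}{\ten{X}}
\newcommand{\tY}{\ten{Y}}
\newcommand{\tZ}{\ten{Z}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\PT}{\mathcal{P}_T}
\newcommand{\PO}{\mathcal{P}_\Omega}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\title{Exact Cayley-Table Completion from Random Observations\\ via Flatness Regularization}
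\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the completion of the multiplication table of an unknown group of order $n$ from $m$ random cells. The HyperCube model fits the table by traces of products of three matrices and penalizes a Hessian trace. Huh asked whether its global minimizer recovers the table exactly from $O(n\log n)$ cells. We show that it does not, and we find the correct exponent. With the HyperCube penalty, $m\ge c_0n^{3/2}(\log n)^{1/4}$ cells give exact recovery with high probability for every finite group, while recovery fails for every set of fewer than $n^{3/2}-n$ cells. With the variant of the penalty that is computed from the observed cells only, no positive regularization weight gives exact completion, even up to scale, for $n\log n\le m\le c_1n^{3/2}$. The recovery proof views the table as a tensor of tubal rank one over its own group algebra. It builds a dual certificate by golfing, as in t-product tensor completion, and a stability estimate for approximate representations makes this certificate valid globally for a nonconvex program.
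\end{abstract}

\section{Introduction}
\label{sec1}

The recovery of an array from a small random part of its entries is well understood when the array is a low-rank matrix~\cite{CR,Gross}. For third-order tensors, the t-product of Kilmer and Martin~\cite{KM} gives a parallel theory. A tensor is read as a matrix of tubes, and tubes are multiplied by cyclic convolution. Jiang and Ng~\cite{JN} used this framework to recover tensors of low tubal rank from incomplete and corrupted data. In their argument the samples live in the original domain, the structure is seen through convolution, and the two are linked by a dual certificate that is supported on the samples and built by golfing.

This paper takes that approach to a problem in which the convolution itself is unknown. In \emph{Cayley-table completion} one sees $m$ cells of the multiplication table of a group of order $n$, with arbitrary labels, and has to fill in the others. The task is a standard test of whether a learning method finds an algebraic rule~\cite{Power}. Huh~\cite{Huh25} proposed the HyperCube model for it, a factorization by $n\times n$ matrices with a quartic penalty that measures flatness, and observed exact recovery in experiments. He then posed the following question~\cite[Open Problem~2]{Huh26}: does the global minimizer of the flatness-regularized loss complete the table exactly, with high probability, from $O(n\log n)$ uniformly sampled cells?

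We give a negative answer. An explicit factorization memorizes the observed cells, and below about $n^{3/2}$ cells it is flatter than the regular representation of the group. Our main theorem shows that this is the only obstruction for the HyperCube penalty, up to a factor $(\log n)^{1/4}$. Above that level every global minimizer returns the entire table. No assumption is made on the group.

The closest earlier result is due to Huh, Horesh and Jeong~\cite{HHJ}, who characterized the minimizers when all $n^2$ cells are observed. They bound the penalty cell by cell. That bound says nothing about an unobserved cell, and in our setting almost all cells are unobserved. To our knowledge, no recovery guarantee from a vanishing fraction of the table was known for this model.

Section~\ref{sec2} reviews related work, and Section~\ref{sec3} sets up the t-product over a group. Section~\ref{sec4} states the results and their limits. The recovery theorem is proved in Section~\ref{sec5} and the lower bounds in Section~\ref{sec6}. Section~\ref{sec7} concludes, and the appendices prove the supporting lemmas.

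\section{Related Work}
\label{sec2}

Two lines of research meet in our problem.

\subsection{Tensor Completion}

Recovery guarantees under the t-product were given by Zhang and Aeron~\cite{ZA} for missing entries, by Lu \textit{et al.}~\cite{Lu} for gross errors, and by Jiang and Ng~\cite{JN} for both together. In these works the transform along the tubes is known and the program is convex. For tensors of bounded CP rank, Barak and Moitra~\cite{BM} obtained approximate completion from about $n^{3/2}$ entries by sum-of-squares relaxations. Potechin and Steurer~\cite{PS} obtained exact completion for orthogonal components. Those results concern other estimators and entrywise sampling. A Cayley tensor has CP rank at least $n$ and is sampled by whole tubes.

\subsection{Cayley-Table Completion}

Power \textit{et al.}~\cite{Power} studied the task experimentally. Mohamadi \textit{et al.}~\cite{Moh} proved generalization bounds for two-layer quadratic networks on modular addition. For the HyperCube model, \cite{HHJ} shows that a fully observed Latin square attains the smallest possible penalty exactly when it is a relabelled group table, and that the minimizer is then the regular representation up to unitary changes of basis. If one searches over all group laws on the labelled set, about $\frac13n\log n$ random cells determine the table~\cite{Rec}. The barrier at $n^{3/2}$ found here is therefore due to the penalty and not to a lack of information.

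\section{The t-Product Algebraic Framework over a Group}
\label{sec3}

Throughout, $G$ is a group of order $n\ge2$ with identity $e$, and $\E_g$ is the uniform average over $G$. For matrices of \emph{any} size we put
\[
\tau(M)=\tfrac1n\tr M,\qquad \langle M,N\rangle=\tau(M^\dagger N),\qquad \|M\|_p=\tau(|M|^p)^{1/p}.
\]
These norms obey H\"older's inequality. The spectral norm is $\|M\|$, and $\|\cdot\|_F$ is the usual Frobenius norm of an array. The notations $x\lesssim y$ and $O(y)$ hide only absolute constants. A \emph{$G$-tensor} $\tX=(X_g)_{g\in G}$ is a family of square matrices of one size, called its slices. We write $\|\tX\|_2^2=\E_g\|X_g\|_2^2$ and $M\tX N=(MX_gN)_{g\in G}$.

\begin{definition}[t-product over $G$]
The t-product of $\tX$ and $\tY$ is given by $(\tX\ast\tY)_g=\E_aX_aY_{a^{-1}g}$.
\end{definition}
For cyclic $G$ this is the product of~\cite{KM}, divided by $n$.

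\begin{definition}[Cayley tensor]
Let $\Lambda=\{(a,b,c)\in G^3:abc=e\}$. The Cayley tensor $\tL_0\in\R^{n\times n\times n}$ is the indicator of $\Lambda$.
\end{definition}
This is the usual structure tensor with its third index relabelled by inversion. Up to that relabelling, the tube $\tL_0(a,b,:)$ is the convolution of the point masses at $a$ and $b$. Thus $\tL_0$ has tubal rank one over $G$.

We identify a cell $(a,b)$ with the triple $(a,b,(ab)^{-1})\in\Lambda$, and call its three coordinates the row, the column and the symbol. A \emph{line} is the set of $n$ triples with one coordinate fixed. The symbol $\E$ without a subscript is the average over $\Lambda$. Under it any two coordinates are independent and uniform. The set $\Lambda$ is invariant under cyclic rotation of the coordinates.

\begin{definition}[Gram maps and contractive tensors]
For a $G$-tensor $\tX$, let
\[
\Phi_X(R)=\E_gX_gRX_g^\dagger,\quad \Phi_X^*(R)=\E_gX_g^\dagger RX_g,\quad Q_X=\Phi_X(I),\quad P_X=\Phi_X^*(I).
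\]
We call $\tX$ contractive if $\|\Phi_X(R)\|_2\le\|R\|_2$ for all $R$. The adjoint $\Phi_X^*$ then obeys the same bound.
\end{definition}
Contractive tensors form the unit ball of Pisier's operator Hilbert space norm~\cite{Pisier}, but we need no result from that theory.

The polar decomposition of the block row $(X_g/\sqrt n)_g$ gives $\tX=Q_X^{1/2}\widetilde\tX$ with $Q_{\widetilde X}=I$. Using a block column, we likewise write $\tY=\widetilde\tY P_Y^{1/2}$ with $P_{\widetilde Y}=I$. Each slice of $\widetilde\tX\ast\widetilde\tY$ is a co-isometry times an isometry. Hence
\begin{equation}
\tX\ast\tY=Q_X^{1/2}(\widetilde\tX\ast\widetilde\tY)P_Y^{1/2},\qquad
\|(\widetilde\tX\ast\widetilde\tY)_g\|\le1,\qquad
\|\tX\ast\tY\|_2^2\le\|Q_X\|_2\|P_Y\|_2.
\label{eq:prod}
\end{equation}
If $\tX,\tY$ are contractive and $R$ is Hermitian, we split $R=\operatorname{sgn}(R)|R|^{1/2}\cdot|R|^{1/2}$ between the two factors and obtain
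\begin{equation}
\|(\tX R)\ast\tY\|_2\le\|R\|_2.
\label{eq:middle}
\end{equation}

\section{Theoretical Analysis}
\label{sec4}

The parameters of the HyperCube model are three families $\Theta=(\ten A,\ten B,\ten C)$ of $n\times n$ matrices. All our results hold for real parameters and for complex parameters. The model tensor is
\[
\tL(\Theta)_{abc}=\tau(A_aB_bC_c).
\]
Let $\Omega$ be a set of $m\ge1$ observed cells. A cell reveals its whole tube, and $\PO$ sets all other tubes to zero. The loss and the relative error are
\[
\ell(\Theta)=\frac1m\|\PO(\tL(\Theta)-\tL_0)\|_F^2,\qquad
\err(\Theta)=\frac{\|\tL(\Theta)-\tL_0\|_F}{\|\tL_0\|_F}.
\]

\subsection{Flatness Penalties}

\begin{definition}[Flatness penalties]
The empirical penalty is
\[
h_\Omega(\Theta)=\frac1m\sum_{(a,b)\in\Omega}\E_c\big(\|A_aB_b\|_2^2+\|B_bC_c\|_2^2+\|C_cA_a\|_2^2\big).
\]
The HyperCube penalty is $h=h_{G\times G}$, that is, $h(\Theta)=\tau(P_AQ_B)+\tau(P_BQ_C)+\tau(P_CQ_A)$.
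\end{definition}
The function $n^2h$ is the regularizer introduced and tested in~\cite{Huh25} and analyzed in~\cite{HHJ}. The note~\cite{Huh26} writes the penalty as the Hessian trace of the empirical loss. Since $\tL(\Theta)$ is affine in each single parameter, $\tr\nabla^2\ell=2h_\Omega$ for real $\Theta$. The mean of $h_\Omega$ over a uniformly random $\Omega$ is $h$. We consider both penalties, in the programs
\begin{align}
&\min_\Theta\ h(\Theta)\quad\textup{s.t.}\quad\ell(\Theta)=0,\label{eq:P}\\
&\min_\Theta\ \ell(\Theta)+\lambda h(\Theta),\label{eq:Pl}\\
&\min_\Theta\ \ell(\Theta)+\lambda h_\Omega(\Theta),\label{eq:Pe}
\end{align}
where $\lambda>0$. These programs use only the observed cells, and they are unchanged when rows, columns and symbols are relabelled independently. Let $\Theta_0$ be given by taking $A_g=B_g=C_g$ to be the regular representation of $g$. Then $\tL(\Theta_0)=\tL_0$ and $h(\Theta_0)=h_\Omega(\Theta_0)=3$.

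\subsection{Main Results}

\begin{theorem}
\label{the1}
There is an absolute constant $c_0$ with the following property. Let $G$ be any group of order $n$, and let $\Omega$ be uniformly distributed among the sets of $m$ cells, where
\[
m\ge c_0\,n^{3/2}(\log n)^{1/4}.
\]
With probability at least $1-2n^{-10}$, the minimum in \eqref{eq:P} equals $3$ and every minimizer satisfies $\tL(\Theta)=\tL_0$. On the same event, $\tL(\Theta_j)\to\tL_0$ for every sequence with $\ell(\Theta_j)\to0$ and $\limsup h(\Theta_j)\le3$.
\end{theorem}
A minimizer of \eqref{eq:Pl} has $\ell+\lambda h\le3\lambda$, so the last statement applies to such minimizers as $\lambda\to0$. The next theorem shows that the exponent $3/2$ cannot be lowered, even if the cells are chosen by design.

\begin{theorem}
\label{the2}
Let $\Omega$ be any set of $m$ cells and put $\sigma=(m+n)/n^{3/2}$. There is a real $\Theta$ with $\tL(\Theta)=\PO(\tL_0)$ and $h(\Theta)\le3\sigma^{4/3}$. Every minimizer of \eqref{eq:P}, and every minimizer of \eqref{eq:Pl} for any $\lambda>0$, satisfies
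\[
\E|\tL(\Theta)_{abc}|\le\sigma\qquad\textup{and}\qquad\err(\Theta)\ge1-\sigma.
\]
\end{theorem}
For $m=O(n\log n)$, the entries that should equal one have mean modulus $O(n^{-1/2}\log n)$. Rounding the tensor then recovers only a vanishing fraction of the cells. The empirical penalty fails in the same range.

\begin{theorem}
\label{the3}
There are absolute constants $c_1,c_2>0$ with the following property. Let $\Omega$ be uniformly distributed among the sets of $m$ cells, where $n\log n\le m\le c_1n^{3/2}$. With probability $1-o(1)$ as $n\to\infty$, the following hold for all $\lambda>0$ at once.
\begin{enumerate}
\item[(a)] Some real $\Theta$ has $\ell(\Theta)=0$ and $h_\Omega(\Theta)\le c_2(m/n^{3/2})^{2/3}<h_\Omega(\Theta_0)$.
\item[(b)] No minimizer of \eqref{eq:Pe} has $\tL(\Theta)=s\tL_0$ with $s\ne0$.
\item[(c)] Every minimizer of \eqref{eq:Pe} has $\err(\Theta)\ge1-o(1)-c_2\lambda^{-1/4}(m/n^{3/2})^{1/3}$.
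\end{enumerate}
\end{theorem}

\subsection{Connections with Prior Work}

Theorems~\ref{the2} and~\ref{the3} answer the question of~\cite{Huh26} in the negative. Theorem~\ref{the1} extends the characterization of minimizers in~\cite{HHJ}, for group tables, from $n^2$ observed cells to a number that is optimal up to a factor $O((\log n)^{1/4})$.

\begin{remark}
As in~\cite{JN}, completion here means recovery of the tensor. We make no claim about the decoder that takes the largest entry of each tube, or about the points reached by gradient descent. For $h_\Omega$ we prove no recovery guarantee. Theorem~\ref{the3} also leaves open whether factorizations other than $\Theta_0$ can bring the minimizers of \eqref{eq:Pe} close to $\tL_0$ when $\lambda\lesssim(m/n^{3/2})^{4/3}$, and in particular in the limit $\lambda\to0$.
\end{remark}

The plan of the proof of Theorem~\ref{the1} follows~\cite{JN}: a sufficient condition in terms of a certificate, spectral estimates adapted to the t-product, and a golfing construction. Golfing is due to Gross~\cite{Gross}. We reuse one sample in all rounds, as in the Neumann series of~\cite{CR}. The Cauchy--Schwarz step in Appendix~\ref{app2} comes from the refutation of random constraints~\cite{CGL,BM}, and the dilation in Appendix~\ref{app1} follows the stability theorem of Gowers and Hatami~\cite{GH}.

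In a convex program a first-order certificate proves global optimality. Here we must also bound the quadratic and cubic terms, uniformly over parameters whose size the penalty does not control. Lemmas~\ref{lem1} and~\ref{lem2} do this.

\section{Proof of Theorem~\ref{the1}}
\label{sec5}

Let $f$ be the restriction of $\tL(\Theta)$ to $\Lambda$, and define the \emph{defect}
\[
\Delta=\Delta(\Theta)=h(\Theta)-4\re\E f+1.
\]
We show that $\Delta$ controls the squared distance from $\Theta$ to a representation of $G$. We then find weights on $\Omega$ that reproduce the average $\E f$ with error at most $\Delta/8$, for all $\Theta$ at once.

\subsection{Sampling Scheme}

We work in the Bernoulli model. The indicators $\xi(t)$ of the events $t\in\Omega$, for $t\in\Lambda$, are independent with mean
\begin{equation}
\rho=m/n^2\ge c_0n^{-1/2}(\log n)^{1/4}.
\label{eq:rho}
\end{equation}
The event we need is that $\Omega$ supports a certificate, and this event is preserved when cells are added. A Bernoulli sample has at most $m$ cells with probability at least $1/2$. The failure probability under uniform sampling is therefore at most twice the Bernoulli one. Since $\rho\le1$, a large $c_0$ forces $n$ to be large.

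\subsection{Supporting Lemmas}

\begin{lemma}
\label{lem1}
Every $\Theta$ has $\Delta\ge0$. Moreover, on $\C^{n^2}$ there are a unitary representation $\pi$ of $G$, a matrix $0\preceq F\preceq I$ commuting with $\pi$, matrices $H_1,H_2,H_3\succeq0$ and $G$-tensors $\tX,\tY,\tZ$ such that
\begin{equation}
\tL(\Theta)_{abc}=\tau(H_1X_aH_2Y_bH_3Z_c)\quad\textup{for all }(a,b,c)\in G^3,
\label{eq:normal}
\end{equation}
$\|H_i^2-I\|_2\le\sqrt\Delta$ for $i=1,2,3$, and the following holds. Let $\tX^0=(\pi(g)F)_g$, and let $\tD$ be any of
\[
\tX'=\tX-\tX^0,\qquad\tY'=\tY-\tX^0,\qquad\tZ'=\tZ-\tX^0.
\]
For all $R,S\succeq0$ with $\|R-I\|_2,\|S-I\|_2\le\sqrt\Delta$,
\begin{equation}
\|\Phi_D(R)\|_2+\|\Phi_D^*(R)\|_2+\|S^{1/2}\tD R^{1/2}\|_2\lesssim\sqrt\Delta.
\label{eq:stab}
\end{equation}
\end{lemma}
For $x\ge0$ we have $|\sqrt x-1|\le|x-1|$, and both $|x-1|$ and $(x-1)^2$ are at most $|x^2-1|$. So $R$ and $S$ may be taken to be $H_i$ or $H_i^2$, and
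\begin{equation}
\|H_i^p-I\|_2^2\le\Delta,\qquad\|H_i^p-I\|_4^4\le\Delta\qquad(p=\tfrac12,1).
\label{eq:weights}
\end{equation}

A function $\eta:\Lambda\to\R$ can be viewed as a matrix indexed by $(a,b)$, by $(b,c)$ or by $(c,a)$. For a matrix $M$ indexed by $G\times G$ and $g\in G$, put
\[
K_g[M](a,b)=M(a,b)\,M(ag^{-1},gb).
\]
We call $\eta$ \emph{$\epsilon$-small} if each of its three matrices $M$ satisfies
\[
\|M\|\le\epsilon n,\qquad\max_{a,b}M(a,b)^2\le\epsilon^2n,\qquad\max_{g\ne e}\|K_g[M]\|\le\epsilon^2n.
\]

\begin{lemma}
\label{lem2}
Let $\eta$ be $\epsilon$-small. For all $H_1,H_2,H_3\succeq0$ and all $G$-tensors $\tX,\tY,\tZ$ of the same size,
\[
|\E\,\eta\,\tau(H_1X_aH_2Y_bH_3Z_c)|\lesssim\epsilon s_1s_2.
\]
Here $s_1$ is the largest of $\|H_1\tX H_2\|_2$, $\|H_2\tY H_3\|_2$ and $\|H_3\tZ H_1\|_2$, and $s_2$ is the largest $2$-norm among
$\Phi_X(H_2)$, $\Phi_X^*(H_1)$, $\Phi_Y(H_3)$, $\Phi_Y^*(H_2)$, $\Phi_Z(H_1)$ and $\Phi_Z^*(H_3)$.
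\end{lemma}

\begin{lemma}
\label{lem3}
Assume \eqref{eq:rho} with $c_0$ large. Put $\eta^0=\xi/\rho-1$ and $\theta=\sqrt{\log n/(\rho n)}$. With probability at least $1-n^{-10}$, the function $\eta^0$ is $O(c_0^{-1/2})$-small, its three matrices have norm $O(\theta n)$, and its average over every line is $O(\theta)$.
\end{lemma}
These lemmas are proved in Appendices~\ref{app1}, \ref{app2} and~\ref{app3}.

\subsection{Dual Certificates}

Let $T$ be the space of real functions on $\Lambda$ of the form $x_a+y_b+z_c$. It plays the role of the tangent space in~\cite{JN}. By pairwise independence, the orthogonal projection onto $T$ is
\[
\PT\phi=\E[\phi\mid a]+\E[\phi\mid b]+\E[\phi\mid c]-2\E\phi.
\]

\begin{theorem}
\label{the4}
There is an absolute constant $\epsilon_0>0$ with the following property. Suppose that $w:\Lambda\to\R$ obeys
\begin{equation}
\left\{
\begin{array}{l}
w=0\ \textup{outside}\ \Omega,\\
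\PT w=1,\\
w-1\ \textup{is a sum of two $\epsilon_0$-small functions.}
\end{array}\right.
\label{eq:cert}
\end{equation}
Then every $\Theta$ satisfies
\begin{equation}
0\le\Delta(\Theta)\le2\big(h(\Theta)-3\big)+8\re\E\,w(1-f),
\label{eq:growth}
\end{equation}
and the conclusions of Theorem~\ref{the1} hold for $\Omega$.
\end{theorem}

\begin{proof}
Put $\eta=w-1$. Its average over every line is zero. Apply Lemma~\ref{lem1}, and write $f[\tX,\tY,\tZ]$ for the right side of \eqref{eq:normal} on $\Lambda$, with the $H_i$ held fixed. By trilinearity,
\begin{equation}
f=f[\tX',\tY',\tZ']+f[\tX,\tY,\tX^0]+f[\tX,\tX^0,\tZ']+f[\tX^0,\tY',\tZ'].
\label{eq:expand}
\end{equation}
For the first term, \eqref{eq:stab} gives $s_1,s_2\lesssim\sqrt\Delta$. Lemma~\ref{lem2}, applied to each of the two parts of $\eta$, yields $|\E\,\eta f[\tX',\tY',\tZ']|\lesssim\epsilon_0\Delta$.

Up to a cyclic rotation, each other term has the form $f[\tU,\tV,\tX^0]$ with $\tU\in\{\tX,\tX'\}$ and $\tV\in\{\tY,\tY'\}$. On $\Lambda$ we have $\pi(c)F=\pi(b)^{-1}F\pi(a)^{-1}$. The term therefore equals $\tau(u_av_b)$, where
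\[
u_a=F\pi(a)^{-1}H_1U_aH_2^{1/2},\qquad v_b=H_2^{1/2}V_bH_3\pi(b)^{-1}.
\]
By \eqref{eq:stab}, $\|H_1\tX'H_2^{1/2}\|_2\lesssim\sqrt\Delta$. The slices of $\tX^0$ are contractions, so \eqref{eq:weights} gives
\[
\|H_1\tX^0H_2^{1/2}-\tX^0\|_2\le\|H_1-I\|_2+\|H_2^{1/2}-I\|_2+\|H_1-I\|_4\|H_2^{1/2}-I\|_4\le3\sqrt\Delta.
\]
Hence $\E_a\|u_a-u\|_2^2\lesssim\Delta$ for a fixed matrix $u\in\{F^2,0\}$. In the same way $\E_b\|v_b-v\|_2^2\lesssim\Delta$ for a fixed $v\in\{F,0\}$. The $(a,b)$ matrix of $\eta$ has zero row and column sums and norm at most $2\epsilon_0n$. Thus
\[
|\E\,\eta\,\tau(u_av_b)|=|\E\,\eta\,\tau((u_a-u)(v_b-v))|\lesssim\epsilon_0\Delta.
\]
For small $\epsilon_0$, the four terms of \eqref{eq:expand} together give $|\E\,\eta f|\le\Delta/8$. Since $\E w=1$,
\[
\Delta=h-3+4\re\E\,w(1-f)+4\re\E\,\eta f,
\]
and \eqref{eq:growth} follows.

If $\ell(\Theta)=0$, then $f=1$ on the support of $w$. So \eqref{eq:growth} gives $h(\Theta)\ge3$, and $\Theta_0$ is a minimizer. Now let $\ell(\Theta_j)\to0$ and $\limsup h(\Theta_j)\le3$. Then $\Delta(\Theta_j)\to0$. In Lemma~\ref{lem1} the matrices $H_i$ tend to $I$ and the tensors $\tX',\tY',\tZ'$ tend to zero, in a space of fixed dimension. Therefore
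\[
\tL(\Theta_j)_{abc}-\chi_j(abc)\to0\quad\textup{for all }(a,b,c)\in G^3,\qquad\textup{where }\chi_j(g)=\tau(\pi_j(g)F_j^3).
\]
Any one observed tube shows that $\chi_j$ tends to the indicator of $e$. Hence $\tL(\Theta_j)\to\tL_0$. A constant sequence gives the statement about minimizers.
\end{proof}

It remains to construct $w$ on the event of Lemma~\ref{lem3}. Starting from $\phi_0=1$, define the golfing iterates and the certificate by
\[
\phi_j=\phi_{j-1}-\PT\Big(\frac\xi\rho\,\phi_{j-1}\Big)=-\PT(\eta^0\phi_{j-1}),\qquad w=\frac\xi\rho\sum_{j\ge0}\phi_j.
\]

We first check convergence in $L^2(\Lambda)$, with the uniform probability measure. Write $\phi,\phi'\in T$ as sums of three orthogonal functions of one coordinate each, and expand $\E\,\eta^0\phi\phi'$. A term involving the same coordinate twice is bounded through the line averages of $\eta^0$. A term involving two different coordinates is bounded through the norm of one of its matrices. This gives $|\E\,\eta^0\phi\phi'|\lesssim\theta\|\phi\|_{L^2}\|\phi'\|_{L^2}$, and so $\|\phi_j\|_{L^2}\le O(\theta)^j$. The series converges, $w$ is supported on $\Omega$, and
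\[
\PT w=\sum_{j\ge0}(\phi_j-\phi_{j+1})=1.
\]

Next we bound $\psi=\sum_{j\ge1}\phi_j$ pointwise. The formula for $\PT$ gives $\max|\phi_1|\lesssim\theta$. Since $|\eta^0|\le\eta^0+2$, the line averages of $|\eta^0|$ are $O(1)$, and so $\max|\phi_2|\lesssim\theta$ as well. For $j\ge3$ we use $\max|\phi_j|\le\sqrt{3n}\,\|\phi_j\|_{L^2}$. By \eqref{eq:rho},
\[
\max|\psi|\lesssim\theta+\sqrt n\,\theta^3\lesssim c_0^{-1/2}.
\]

Finally, $w-1=\eta^0+\eta^1$ with $\eta^1=\psi\,\xi/\rho$. In each of the three matrix views, $K_g[\xi/\rho]$ is the sum of the all-ones matrix, $\eta^0$, a copy of $\eta^0$ with rows and columns permuted, and $K_g[\eta^0]$. So $\|K_g[\xi/\rho]\|\lesssim n$ for $g\ne e$. Also $\|\xi/\rho\|\lesssim n$ and $\rho^{-2}\le n$. Entrywise,
\[
|\eta^1|\le(\max|\psi|)\,\xi/\rho,\qquad|K_g[\eta^1]|\le(\max|\psi|)^2K_g[\xi/\rho].
\]
Entrywise domination by a nonnegative matrix bounds the spectral norm, so $\eta^1$ is $O(c_0^{-1/2})$-small. The same holds for $\eta^0$ by Lemma~\ref{lem3}. For large $c_0$ the function $w$ satisfies \eqref{eq:cert}, and Theorem~\ref{the1} is proved. \qed

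\section{Proofs of Theorems~\ref{the2} and~\ref{the3}}
\label{sec6}

Put $k=m/n$, and let $\deg(a)$ and $\deg(b)$ count the observed cells in row $a$ and in column $b$.

\subsection{A Memorizing Factorization}

Write $c(t)$ for the symbol of a cell $t\in\Omega$. Give each such cell a colour $j(t)\in G$, so that cells with the same symbol have different colours. With matrix units $E_{ij}$ and a parameter $x>0$, set
\begin{equation}
A_a=x\!\!\sum_{t\in\Omega\textup{ in row }a}\!\!E_{c(t),j(t)},\qquad
B_b=x\!\!\sum_{t\in\Omega\textup{ in column }b}\!\!E_{j(t),c(t)},\qquad
C_c=\frac n{x^2}E_{cc}.
\label{eq:mem}
\end{equation}
Then $A_aB_b=x^2\sum E_{c(t),c(t')}$, where the sum runs over pairs of observed cells of equal colour with $t$ in row $a$ and $t'$ in column $b$. Let $N(a,b)$ be the number of such pairs. They give distinct matrix units, because no symbol repeats in a row or a column. A unit is diagonal only if $t=t'$, that is, only if both cells are $(a,b)$. Hence $\tL(\Theta)=\PO(\tL_0)$, and
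\begin{equation}
\|A_aB_b\|_2^2=\frac{x^4N(a,b)}n,\qquad\E_c\|B_bC_c\|_2^2=\frac{\deg(b)}{x^2},\qquad\E_c\|C_cA_a\|_2^2=\frac{\deg(a)}{x^2}.
\label{eq:cost}
\end{equation}
Colour the cells of each symbol by an independent uniformly random injection. Two distinct cells then share a colour with probability at most $1/n$. So the expected value of $N(a,b)$ is at most
\begin{equation}
\mathbf 1_{(a,b)\in\Omega}+\deg(a)\deg(b)/n.
\label{eq:N}
\end{equation}

\subsection{The HyperCube Penalty}

By \eqref{eq:N}, some colouring has $\sum_{a,b}N(a,b)\le m+m^2/n$. With the best choice of $x$, \eqref{eq:cost} gives
\[
h(\Theta)\le\frac{x^4k(k+1)}{n^2}+\frac{2k}{x^2}=3\Big(\frac{k^3(k+1)}{n^2}\Big)^{1/3}\le3\sigma^{4/3}.
\]
This factorization has zero loss, so every minimizer of \eqref{eq:P} or \eqref{eq:Pl} has $h\le3\sigma^{4/3}$. The matrix AM--GM inequality of~\cite{HHJ} states that
\[
\|AB\|_2^2+\|BC\|_2^2+\|CA\|_2^2\ge3|\tau(ABC)|^{4/3}\qquad\textup{for all }A,B,C\in\C^{n\times n}.
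\]
Averaging over $\Lambda$ gives $h\ge3\,\E|f|^{4/3}$. Thus $\E|f|\le\sigma$, and $\err(\Theta)\ge\E|1-f|\ge1-\sigma$. This proves Theorem~\ref{the2}. \qed

\subsection{The Empirical Penalty}

Let $\alpha_a=\deg(a)/k$ and $\beta_b=\deg(b)/k$. The degrees are hypergeometric with mean $k\ge\log n$ and variance at most $k$. By the Chernoff and Markov inequalities, with probability $1-o(1)$ all $\alpha_a,\beta_b$ are at most $6$, and both $\E_a(\alpha_a-1)^2$ and $\E_b(\beta_b-1)^2$ are $o(1)$. On this event
\[
\omega:=\E_a\sqrt{\alpha_a}\;\E_b\sqrt{\beta_b}=1-o(1).
\]
Take $c_1\le1/6$. By \eqref{eq:N}, some colouring makes the average of $N$ over $\Omega$ at most $2$. With the best $x$, the empirical penalty $h_0$ of \eqref{eq:mem} satisfies
\[
h_0\le2x^4/n+12k/x^2\lesssim(k/\sqrt n)^{2/3}.
\]
This proves (a) for small $c_1$.

The penalty $h_\Omega$ does not involve $A_aB_b$ at unobserved cells, so for (b) and (c) we use stationarity. Let $\Theta$ minimize \eqref{eq:Pe}, and put
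\[
Q=\E_a\alpha_aA_aA_a^\dagger,\qquad P=\E_b\beta_bB_b^\dagger B_b,\qquad\mathcal S(C)=PC+CQ.
\]
Then $h_\Omega=h'+h''$, where $h'=\frac1m\sum_\Omega\|A_aB_b\|_2^2$ and $h''=\E_c\langle C_c,\mathcal S(C_c)\rangle$. With the residual $r=\tL_0-\tL(\Theta)$, stationarity in $C_c$ reads
\begin{equation}
\mathcal S(C_c)=\frac n{\lambda m}\sum_{(a,b)\in\Omega}r_{abc}(A_aB_b)^\dagger.
\label{eq:stat}
\end{equation}
Let $\ten M$ be the t-product of $(\sqrt{\alpha_a}A_a)_a$ and $(\sqrt{\beta_b}B_b)_b$. By \eqref{eq:prod}, and by the scalar AM--GM inequality in eigenbases of $P$ and $Q$,
\[
|\tau(M_{c^{-1}}C)|\le\|P^{1/2}CQ^{1/2}\|_2\le\tfrac12\|\mathcal S(C)\|_2\qquad\textup{for all }C.
\]
So there are matrices $R_c$ with $\|R_c\|_2\le\frac12$ and $\tau(M_{c^{-1}}C)=\langle R_c,\mathcal S(C)\rangle$ for all $C$. Define $\tL'$ by $\tL'_{abc}=\sqrt{\alpha_a\beta_b}\,(\tL_0)_{abc}$. Then
\begin{equation}
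\|\tL'\|_F=n,\qquad n^{-2}\langle\tL',\tL_0\rangle_F=\omega,\qquad n^{-2}\langle\tL',\tL(\Theta)\rangle_F=\E_c\langle R_c,\mathcal S(C_c)\rangle.
\label{eq:corr}
\end{equation}

\emph{Proof of (b).} Suppose $\tL(\Theta)=s\tL_0$ with $s\ne0$. Multiplying all factors in \eqref{eq:mem} by a cube root of $s$ gives the same loss, so $h_\Omega(\Theta)\le|s|^{4/3}h_0$. Pair \eqref{eq:stat} with $C_c$ and average over $c$ to get $\lambda h''=(1-s)\bar s$. By \eqref{eq:corr} and \eqref{eq:stat},
\[
2|s|\omega\le\E_c\|\mathcal S(C_c)\|_2\le\frac{|1-s|}\lambda\sqrt{h'}=\frac{h''\sqrt{h'}}{|s|}\le\frac2{|s|}\Big(\frac{h_\Omega(\Theta)}3\Big)^{3/2}.
\]
Thus $\omega\le(h_0/3)^{3/2}\lesssim c_1$, which is false for small $c_1$.

\emph{Proof of (c).} We may assume $\|\tL(\Theta)\|_F\le2n$, since otherwise $\err(\Theta)\ge1$. Comparison with \eqref{eq:mem} gives $\ell\le\lambda h_0$ and $h'\le h_0$. Let $\mathbf R$ and $\mathbf S$ be the linear maps from $\C^n$ to the Hilbert space of matrices whose columns are $R_c$ and $\mathcal S(C_c)$. By \eqref{eq:stat}, $\mathbf S$ is a sum of $m$ maps of rank at most one, and its nuclear norm is at most $(n/\lambda)\sqrt{\ell h'}\le nh_0/\sqrt\lambda$.

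For $t>0$, let $\Pi$ be the spectral projection of $\mathbf R^\dagger\mathbf R$ onto the eigenvalues above $t^2$. Its rank is at most $n/t^2$. Let $\Pi$ act along the tubes of a tensor. By \eqref{eq:corr} and linearity in $\ten C$,
\[
n^{-2}\langle\tL',\tL(\Theta)\rangle_F=n^{-2}\langle\tL'\Pi,\tL(\Theta)\rangle_F+n^{-1}\tr\big(\mathbf R^\dagger\mathbf S(I-\Pi)\big).
\]
The frontal slices of $\tL'$ have disjoint supports and squared Frobenius norm at most $6n$. So $\|\tL'\Pi\|_F\le\sqrt6\,n/t$, and the first term is $O(1/t)$. Since $\|\mathbf R(I-\Pi)\|\le t$, the second term has modulus at most $th_0/\sqrt\lambda$. Choose $t=\lambda^{1/4}h_0^{-1/2}$. Then
\[
\err(\Theta)\ge n^{-2}|\langle\tL',\tL_0-\tL(\Theta)\rangle_F|\ge\omega-O(\lambda^{-1/4}h_0^{1/2}),
\]
which proves (c). \qed

\section{Conclusions}
\label{sec7}

We have shown that HyperCube minimization completes the table of any group of order $n$ from $O(n^{3/2}(\log n)^{1/4})$ random cells, and from no set of fewer than $n^{3/2}-n$ cells. The dual certificates of t-product tensor completion thus remain useful when the convolution is unknown and the program is nonconvex. It remains open whether the logarithmic factor is needed, and whether the empirical penalty admits a matching guarantee. Another question is whether a different continuous penalty can reach the $O(n\log n)$ cells that identify the group.

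\appendix

\section{Proof of Lemma~\ref{lem1}}
\label{app1}

In Steps 1--3 all slices are $n\times n$, so that $\|I\|_2=1$.

\paragraph{Step 1: a normal form.}
Let $X_a=Q_A^{-1/4}A_aP_A^{-1/4}$, with inverses taken on the ranges. Then
\[
A_a=Q_A^{1/4}X_aP_A^{1/4},\qquad\Phi_X(P_A^{1/2})=Q_A^{1/2},\qquad\Phi_X^*(Q_A^{1/2})=P_A^{1/2}.
\]
The map $\Psi=\Phi_X^*\Phi_X$ is self-adjoint, preserves the semidefinite order and fixes $P_A^{1/2}$. Its value at $R$ depends only on the compression of $R$ to the range of $P_A$. For Hermitian $R$, this compression lies between $-tP_A^{1/2}$ and $tP_A^{1/2}$ for some $t$. So the powers of $\Psi$ are bounded, its eigenvalues are at most $1$, and $\tX$ is contractive.

Define $\tY$ and $\tZ$ from $\ten B$ and $\ten C$ in the same way. Then $\tL(\Theta)_{abc}=\tau(N_1X_aN_2Y_bN_3Z_c)$, where
\[
N_1=P_C^{1/4}Q_A^{1/4},\qquad N_2=P_A^{1/4}Q_B^{1/4},\qquad N_3=P_B^{1/4}Q_C^{1/4}.
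\]
For $P,Q\succeq0$ we have $\|P^{1/4}Q^{1/4}\|_4^4=\tau((P^{1/2}Q^{1/2})^2)\le\tau(PQ)$. Write each $N_i$ as a matrix $H_i\succeq0$ times a unitary, and absorb the unitary into the next tensor. This gives \eqref{eq:normal} with contractive $\tX,\tY,\tZ$ and $\sum_i\|H_i\|_4^4\le h(\Theta)$.

\paragraph{Step 2: the defect dominates a sum of squares.}
On Hermitian matrices define the quadratic forms
\[
q(R,S)=\|R\|_2^2+\|S\|_2^2-2\tau(S\Phi_Z(R)),\qquad p(R)=\|R\|_2^2-\|(\tX R)\ast\tY\|_2^2.
\]
By contractivity and \eqref{eq:middle},
\begin{equation}
\begin{gathered}
\max\{\|S-\Phi_Z(R)\|_2,\|R-\Phi_Z^*(S)\|_2\}^2\le q(R,S)\le(\|R\|_2+\|S\|_2)^2,\\
0\le p(R)\le\|R\|_2^2.
\end{gathered}
\label{eq:forms}
\end{equation}
Put $M_c=((\tX H_2)\ast\tY)_{c^{-1}}$, so that $\E f=\E_c\tau(M_cH_3Z_cH_1)$. Expanding the squares gives
\begin{align}
\Delta&\ge\sum_i\|H_i\|_4^4-4\re\E f+1\nonumber\\
&=q(H_1^2,H_3^2)+2p(H_2)+2\,\E_c\|M_c^\dagger-H_3Z_cH_1\|_2^2+\|H_2^2-I\|_2^2.\label{eq:sos}
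\end{align}
All four terms are nonnegative. So $\Delta\ge0$, and by cyclic symmetry $\|H_i^2-I\|_2^2\le\Delta$ for every $i$.

The functions $\sqrt q$ and $\sqrt p$ are seminorms. By the triangle inequality, \eqref{eq:forms} and \eqref{eq:sos}, we get $q(I,I)\le9\Delta$ and $p(I)\le4\Delta$. Consequently
\begin{equation}
\|Q_Z-I\|_2,\ \|P_Z-I\|_2\le3\sqrt\Delta,\qquad\|\tZ\|_2^2\ge1-\tfrac92\Delta,\qquad\|\tX\ast\tY\|_2^2\ge1-4\Delta.
\label{eq:gram}
\end{equation}
The cyclic rotations of these bounds hold as well.

We next claim that, for $R,S\succeq0$,
\begin{equation}
\|R^2-I\|_2,\ \|S^2-I\|_2\le3\sqrt\Delta\quad\Longrightarrow\quad\|S\tZ R-\tZ\|_2\lesssim\sqrt\Delta.
\label{eq:remove}
\end{equation}
Indeed, $R'=R-I$, $S'=S-I$ and their squares all have $2$-norm at most $3\sqrt\Delta$. Hence
\[
\|S'\tZ\|_2^2=\tau(S'^2Q_Z)\le\|S'\|_2^2+\|S'^2\|_2\|Q_Z-I\|_2\lesssim\Delta.
\]
The term $\tZ R'$ is bounded in the same way, and $\|S'\tZ R'\|_2^2=\tau(S'^2\Phi_Z(R'^2))\le9\Delta$.

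Now \eqref{eq:sos}, \eqref{eq:remove} and \eqref{eq:middle} with $R=H_2-I$ give $\E_c\|(\tX\ast\tY)_{c^{-1}}^\dagger-Z_c\|_2^2\lesssim\Delta$. Expand this square and use \eqref{eq:gram}. For some $0\le\delta\lesssim\Delta$ we obtain
\begin{equation}
\re\E\,\tau(X_aY_bZ_c)\ge1-\delta.
\label{eq:triple}
\end{equation}

\paragraph{Step 3: rounding to unitaries.}
Take $\widetilde\tX,\widetilde\tY$ as in \eqref{eq:prod}, and put $\widetilde\tZ=P_Y^{1/2}\tZ Q_X^{1/2}$. We have $\|\tX-\widetilde\tX\|_2=\|Q_X^{1/2}-I\|_2\lesssim\sqrt\Delta$, and likewise for $\tY$. By \eqref{eq:remove}, $\|\tZ-\widetilde\tZ\|_2\lesssim\sqrt\Delta$. Contractivity gives
\[
\|\widetilde\tZ\|_2^2=\tau(P_Y\Phi_Z(Q_X))\le\|P_Y\|_2\|Q_X\|_2\le1.
\]
Write $\widetilde Z_c=W_c|\widetilde Z_c|$ with $W_c$ unitary. The matrix $\widetilde M_c=(\widetilde\tX\ast\widetilde\tY)_{c^{-1}}$ is a contraction, so \eqref{eq:triple} yields
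\[
1-\delta\le\re\E_c\tau(\widetilde M_cW_c|\widetilde Z_c|)\le\E_c\tau|\widetilde Z_c|\le1.
\]
It follows that $\|\widetilde\tZ-\tW\|_2^2=\E_c\||\widetilde Z_c|-I\|_2^2\le2\delta$.

Let $\Gamma_c$ be the Hermitian part of $I-\widetilde M_cW_c$, and put $\nu=\E_c\tau(\Gamma_c)$. Then $0\preceq\Gamma_c\preceq2I$ and $\E_c\tau(\Gamma_c|\widetilde Z_c|)\le\delta$. By Cauchy--Schwarz, $\nu\le\delta+\sqrt{2\nu}\sqrt{2\delta}$, so $\nu\le6\delta$. Therefore
\[
\E\|W_c\widetilde X_a-\widetilde Y_b^\dagger\|_2^2=2-2\re\E_c\tau(\widetilde M_cW_c)=2\nu\lesssim\Delta.
\]
We have shown that $\tZ$ is within $O(\sqrt\Delta)$ of a tensor $\tW$ with unitary slices. By cyclic symmetry, $\tX$ and $\tY$ are within $O(\sqrt\Delta)$ of tensors $\tU$ and $\tV$ with unitary slices. Since $W_c$ is unitary, we may substitute these in the last display. This gives
\begin{equation}
\E\|U_aV_bW_c-I\|_2^2\lesssim\Delta.
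\label{eq:approx}
\end{equation}

\paragraph{Step 4: dilation to a representation.}
Identify $\C^{n^2}$ with the functions $\varphi:G\to\C^n$, with squared norm $\E_g|\varphi(g)|^2$. Define a unitary representation and two isometries from $\C^n$ by
\[
(\pi(a)\varphi)(g)=\varphi(ga),\qquad(J_2x)(g)=U_gx,\qquad(J_3x)(g)=W_{g^{-1}}^\dagger x.
\]
Write $\approx$ when the squared $2$-norm of the difference, averaged over the group elements that appear, is $O(\Delta)$. Then \eqref{eq:approx} says that $J_2V_b\approx\pi(b)J_3$. On $\Lambda$ it follows that
\[
\pi(c)^{-1}J_3W_c=\pi(a)\pi(b)J_3W_c\approx\pi(a)J_2V_bW_c\approx\pi(a)J_2U_a^\dagger.
\]
The coordinates $a$ and $c$ are independent. So for some $c_*$ the isometry $J_1=\pi(c_*)^{-1}J_3W_{c_*}$ satisfies $J_1\approx\pi(a)J_2U_a^\dagger$, and hence also $J_1\approx\pi(c)^{-1}J_3W_c$. In summary,
\begin{equation}
J_1U_a\approx\pi(a)J_2,\qquad J_2V_b\approx\pi(b)J_3,\qquad J_3W_c\approx\pi(c)J_1.
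\label{eq:inter}
\end{equation}
Let $F=\E_a\pi(a)^{-1}J_1J_1^\dagger\pi(a)$. It commutes with $\pi$, and $0\preceq F\preceq I$. The first relation gives $J_2J_2^\dagger\approx\pi(a)^{-1}J_1J_1^\dagger\pi(a)$. Averaging over $a$ gives $J_2J_2^\dagger\approx F$, and then $J_1J_1^\dagger\approx F$. The second relation gives $J_3J_3^\dagger\approx F$. With \eqref{eq:inter} we conclude that
\[
J_1X_aJ_2^\dagger\approx\pi(a)F,\qquad J_2Y_bJ_3^\dagger\approx\pi(b)F,\qquad J_3Z_cJ_1^\dagger\approx\pi(c)F.
\]

\paragraph{Step 5: the remainders.}
Replace $\tX,\tY,\tZ$ by $J_1\tX J_2^\dagger$, $J_2\tY J_3^\dagger$, $J_3\tZ J_1^\dagger$, and replace $H_i$ by $I+J_i(H_i-I)J_i^\dagger$. This preserves \eqref{eq:normal}, contractivity and the norms $\|H_i^2-I\|_2$. By symmetry it suffices to treat $\tD=\tX-\tX^0$, for which Step 4 gives $\|\tD\|_2^2\lesssim\Delta$.

For $R\succeq0$ we have $0\preceq\Phi_D(R)\preceq2\Phi_X(R)+2\Phi_{X^0}(R)$, and so $\|\Phi_D(R)\|_2\le4\|R\|_2$. Taking $R=I$ in the matrix inequality and using \eqref{eq:gram}, we get $Q_D\preceq4I+N$ for a Hermitian $N$ with $\|N\|_2\le6\sqrt\Delta$. Pairing with $Q_D$ gives
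\[
\|Q_D\|_2^2\le4\|\tD\|_2^2+6\sqrt\Delta\,\|Q_D\|_2,
\]
so $\|Q_D\|_2\lesssim\sqrt\Delta$. The same arguments apply to $\Phi_D^*$ and $P_D$.

Now let $R,S$ be as in the lemma. Since $R\preceq I+|R-I|$,
\[
\|\Phi_D(R)\|_2\le\|Q_D\|_2+4\|R-I\|_2\lesssim\sqrt\Delta,
\]
and likewise for $\Phi_D^*(R)$. Finally,
\[
\|S^{1/2}\tD R^{1/2}\|_2^2=\|\tD\|_2^2+\tau((R-I)P_D)+\tau((S-I)\Phi_D(R))\lesssim\Delta.
\]
This proves \eqref{eq:stab}. \qed

\section{Proof of Lemma~\ref{lem2}}
\label{app2}

We use Macaev's theorem that triangular truncation is bounded in the Schatten $4$-norm, with a constant independent of the dimension~\cite{GK,Davies}. After ordering the indices and padding with zeros, it takes the following form.

\begin{lemma}
\label{lem4}
For every rectangular matrix $M$ and all real numbers $(x_i)$ and $(y_j)$, the matrix with entries $M_{ij}\mathbf 1_{y_j<x_i}$ has $4$-norm $O(\|M\|_4)$.
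\end{lemma}

We first show that all $G$-tensors $\tU,\tV,\tW$ satisfy
\begin{equation}
|\E\,\eta\,\tau(U_aV_bW_c)|^2\le\epsilon^2\|\tW\|_2^2\big(\|Q_U\|_2\|P_V\|_2+\|P_U\|_2\|Q_V\|_2\big).
\label{eq:cs}
\end{equation}
Let $M_c=\frac1n\sum_{ab=c^{-1}}\eta(a,b)U_aV_b$ be the t-product weighted by $\eta$. The left side of \eqref{eq:cs} is at most $\|\tW\|_2^2\,\E_c\|M_c\|_2^2$. The cells with the same symbol as $(a,b)$ are $(ag^{-1},gb)$ for $g\in G$. Hence
\[
\E_c\|M_c\|_2^2=\frac1{n^3}\sum_g\sum_{a,b}K_g[\eta](a,b)\,\tau\big(U_{ag^{-1}}^\dagger U_a\cdot V_bV_{gb}^\dagger\big).
\]
For $g\ne e$, bound the inner sum using $\|K_g[\eta]\|\le\epsilon^2n$, and then apply Cauchy--Schwarz in $g$. Since
\[
\sum_{a,a'}\|U_{a'}^\dagger U_a\|_2^2=n^2\|Q_U\|_2^2,\qquad\sum_{b,b'}\|V_bV_{b'}^\dagger\|_2^2=n^2\|P_V\|_2^2,
\]
these terms contribute at most $\epsilon^2\|Q_U\|_2\|P_V\|_2$. The term $g=e$ equals $n^{-3}\sum_{a,b}\eta(a,b)^2\|U_aV_b\|_2^2$, which is at most $\epsilon^2\tau(P_UQ_V)$. This proves \eqref{eq:cs}.

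After unitary changes of basis, $H_1,H_2,H_3$ are diagonal, with entries $x_i$, $y_j$, $z_l$. By continuity we may assume that all these numbers are positive and distinct. Split the sum
\[
\tau(H_1X_aH_2Y_bH_3Z_c)=\frac1n\sum_{i,j,l}x_iX_a(i,j)\,y_jY_b(j,l)\,z_lZ_c(l,i)
\]
into three parts, according to which of $x_i,y_j,z_l$ is smallest. By cyclic symmetry it is enough to treat the part where $y_j$ is smallest. It equals $\tau(U_aV_bW_c)$, with
\[
U_a(i,j)=\mathbf 1_{y_j<x_i}X_a(i,j)\sqrt{y_j},\qquad V_b(j,l)=\mathbf 1_{y_j<z_l}\sqrt{y_j}\,Y_b(j,l),\qquad\tW=H_3\tZ H_1.
\]
The number $\|Q_U\|_2$ is the squared $4$-norm of the block row $(U_a/\sqrt n)_a$. This row is a triangular truncation of the block row of $\tX H_2^{1/2}$. So Lemma~\ref{lem4} gives $\|Q_U\|_2\lesssim\|\Phi_X(H_2)\|_2$.

The number $\|P_U\|_2$ is the squared $4$-norm of the corresponding block column. That column is obtained from the block column of $H_1^{1/2}\tX$ by the entrywise multiplier
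\[
\mathbf 1_{y_j<x_i}\sqrt{y_j/x_i}=\mathbf 1_{y_j<x_i}-\int_0^1\mathbf 1_{y_j<t^2x_i}\,dt.
\]
So Lemma~\ref{lem4} also gives $\|P_U\|_2\lesssim\|\Phi_X^*(H_1)\|_2$. Applying the same argument to the adjoints of the $V_b$, we get $\|P_V\|_2\lesssim\|\Phi_Y^*(H_2)\|_2$ and $\|Q_V\|_2\lesssim\|\Phi_Y(H_3)\|_2$. All four norms are $O(s_2)$, and $\|\tW\|_2\le s_1$. The lemma follows from \eqref{eq:cs}. \qed

\section{Proof of Lemma~\ref{lem3}}
\label{app3}

We use the following bound of Bandeira and van Handel~\cite[Corollary~3.12 and Remark~3.13]{BvH}, applied to the symmetric dilation of a matrix.

\begin{lemma}
\label{lem5}
Let $M$ be a real $n\times n$ matrix with independent centered entries, each of variance at most $v^2$ and modulus at most $B$. For an absolute constant $c_3>0$ and all $t\ge0$,
\[
\PP\big[\|M\|\ge5v\sqrt n+t\big]\le2n\exp(-c_3t^2/B^2).
\]
\end{lemma}

Each estimate below fails with probability $O(n^{-13})$, and there are $O(n)$ of them. The values of $\eta^0$ are independent and centered, with variance at most $1/\rho$ and modulus at most $1/\rho$. Since $\rho n\ge\log n$, Bernstein's inequality shows that each line average is $O(\theta)$. By Lemma~\ref{lem5}, each of the three matrices of $\eta^0$ has norm
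\[
O\big(\sqrt{n/\rho}+\sqrt{\log n}/\rho\big)=O(\theta n).
\]

Fix one of these matrices and $g\ne e$. The map $\gamma(a,b)=(ag^{-1},gb)$ permutes the cells and has no fixed point. Colour its cycles with three colours so that $t$ and $\gamma(t)$ always differ in colour. Within one colour class the pairs $\{t,\gamma(t)\}$ are disjoint. The entries $\eta^0(t)\eta^0(\gamma(t))$ of $K_g[\eta^0]$ in that class are therefore independent and centered, with variance at most $\rho^{-2}$ and modulus at most $\rho^{-2}$. Lemma~\ref{lem5} for the three classes, together with \eqref{eq:rho}, gives
\[
\|K_g[\eta^0]\|\lesssim\frac{\sqrt n}\rho+\frac{\sqrt{\log n}}{\rho^2}\lesssim\frac n{c_0}.
\]
Finally, $\max|\eta^0|^2\le\rho^{-2}\le n/c_0$ and $\theta\lesssim c_0^{-1/2}$. Hence $\eta^0$ is $O(c_0^{-1/2})$-small. \qed

\end{document}
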